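\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eb}{\epsilon_{bias}}
\newcommand{\eD}{\epsilon_{|\tilde D|}}
\newcommand{\ph}{\phi_{\nu,\mu}}

\title{An Elementary Proof of the Global Convergence of Fitted Q-Iteration with Two-layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaur, Agarwal and Aggarwal gave a sample complexity of $\tilde{\mathcal O}(1/\epsilon^2)$ for Fitted Q-Iteration with a two-layer ReLU network trained by convex optimization. In this paper, we give a short proof of their theorem, with the same conditions on the numbers of iterations, samples and gradient steps, and the same error bound. The fast rate comes from the variance of one random matrix. No Rademacher complexity, covering of the function class, localization or bound on the parameter error is used. The constants left unspecified in the theorem become explicit.
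\end{abstract}

\section{Introduction}

Fitted Q-Iteration (FQI) learns an action value function by solving a sequence of regression problems. When the regression is over neural networks, a guarantee has to account for the training procedure as well as for the sampling. \citet{gaur} addressed this for two-layer ReLU networks by training through a convex program. Their main theorem states that $\tilde{\mathcal O}(1/\epsilon^2)$ samples give a policy that is $\epsilon$-optimal up to two approximation terms.

The difficult step is the exponent $2$. Uniform convergence bounds the excess \emph{squared} loss on $n$ samples by $n^{-1/2}$. This bounds the error of the fitted function only by $n^{-1/4}$, and leads to $1/\epsilon^4$ samples. The original proof compares three auxiliary networks and converts differences of losses into distances. It does so through constants $C_k$ and $C_k'$ that are defined from the quantities being bounded, and it does not show that they are independent of $\epsilon$. The usual way to obtain the fast rate is to localize an empirical process.

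In this paper, we observe that a variance computation is enough. The convex program fits a model that is linear in its parameters, so the difference of two losses,
\[
(h-y)^2-(h^\circ-y)^2=(h-h^\circ)(h+h^\circ-2y),
\]
is bilinear. We expand the first factor in an orthonormal basis, which keeps track of its $L^2$ norm, and the second in bounded features. A single matrix, whose entries have variance $\mathcal O(1/n)$, then controls the sampling error for all models at once. The network returned by the algorithm differs from the linear model only on halfspaces, in sign-adjusted inputs, that contain no sample point. A counting argument shows that these have little mass.

The complete proof is in Appendices \ref{app:sup}--\ref{app:lem}. Beyond elementary probability and the Bellman equations, it quotes only Sauer's lemma for halfspaces.

\section{Related Works}

\subsection{Fitted Q-Iteration}

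The loss of a greedy policy was bounded in the supremum norm by \citet{singh}, and error propagation in weighted norms was developed by \citet{munos07}. \citet{munos08} combined the latter with regression bounds of order $n^{-1/4}$. \citet{chen} gave a streamlined analysis with rate $n^{-1/2}$ for finite classes, using Bernstein's inequality. Our propagation step is not new. It is their recursion over admissible distributions, written as a contraction in a seminorm.

\subsection{Deep Neural Networks in Reinforcement Learning}

Fast rates for FQI over networks have been derived from covering numbers \citep{fan} and from localized complexities \citep{nguyen}. The recent analysis of \citet{haussmann} applies martingale inequalities on a finite cover. Its bound on the Bellman error carries a logarithm of $n$ and a factor $3$ on the approximation error. These works treat classes far more general than ours, but they assume that the loss is minimized, exactly or approximately, over the network class itself. The theorem of \citet{gaur} concerns a specific training procedure, and it needs the factor $1$ and no logarithm. We know of no proof of it other than the original one.

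\subsection{Neural Networks Parameter Estimation}

The convex formulation is due to \citet{pilanci}, gated models to \citet{fiat}, and cone decomposition to \citet{mishkin}. That a ReLU unit and a gated unit differ only where two signs disagree is also used by \citet{zheng}, for Gaussian inputs. We bound the mass of this set by the double sampling argument of \citet{vc} and \citet{blumer}, in an exponential moment form similar to that of \citet{steinke}.

The fast rate for least squares over a bounded convex set of linear models is known, with better dependence on the dimension than we obtain \citep{lecue,vaskevicius}. Those proofs use localized empirical processes, and expansion in an orthonormal basis is a standard step in them \citep{kolt}. Our simplification is to apply that step directly to the factored loss, which makes symmetrization, contraction and localization unnecessary.

\section{Problem Setup}

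Consider a Markov Decision Process $(\mathcal S,\mathcal A,P,R,\gamma)$ with finite action set, rewards in $[0,R_{\max}]$ with mean $r(s,a)$, and $0<\gamma<1$. The set $\X=\mathcal S\times\mathcal A$ is identified with a measurable subset of $[0,1]^d$. Put $V=R_{\max}/(1-\gamma)$. All functions and selections are taken to be measurable. For a probability measure $\rho$ we write $\rho(f)=\int f\,d\rho$ and $\|f\|_{q,\rho}=\rho(|f|^q)^{1/q}$.

For a policy $\pi$, let $P^\pi f(s,a)$ be the mean of $f(s',a')$ when $s'\sim P(\cdot|s,a)$ and $a'\sim\pi(\cdot|s')$. The action value function satisfies $Q^\pi=r+\gamma P^\pi Q^\pi$. The Bellman optimality operator is
\[
TQ(s,a)=r(s,a)+\gamma\int\max_{a'}Q(s',a')\,P(ds'|s,a).
\]
The optimal function satisfies $0\le Q^*\le V$ and $Q^*=TQ^*=r+\gamma P^{\pi^*}Q^*$, where $\pi^*$ is greedy for $Q^*$.

Let $\sigma(t)=\max(t,0)$. We denote by $Q_\theta$, $\theta\in\Theta$, the two-layer networks of width $m$, that is, the linear combinations of $m$ functions of the form $x\mapsto\sigma(x^\top v)$.

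\section{The Algorithm}\label{sec:alg}

The algorithm of \citet{gaur} starts from $Q_0=0$ and performs the following steps for $k=1,\dots,K$. Let $|\tilde D|$ be the number of sampled activation patterns, and put $p=d|\tilde D|$.

\begin{enumerate}
\item Draw $x_1,\dots,x_{n_k}$ independently from $\nu$. For each, observe a reward $r_j$ and a next state $s_j'$, and set $y_j=r_j+\gamma\max_{a'}Q_{k-1}(s_j',a')$.
\item Draw independent gates $g_1,\dots,g_{|\tilde D|}\sim\mathcal N(0,I_d)$. They define the features and linear models
\[
\psi(x)=\big(\mathbf 1(x^\top g_i>0)\,x\big)_{i\le|\tilde D|}\in[0,1]^p,\qquad h_u(x)=u^\top\psi(x).
\]
Put $U=\{u\in\R^p:\|u\|_1\le V\}$ and $\mathcal H_k=\{h_u:u\in U\}$.
\item Let $F_k(u)=\sum_j(h_u(x_j)-y_j)^2$, and let $u_k^*$ be a minimizer of $F_k$ on $U$. Starting from $0$, take $T_k+1$ gradient steps of size $\alpha_k$, each followed by Euclidean projection onto $U$. Call the result $\hat u=(\hat u_i)_{i\le|\tilde D|}$, and put $\hat h_k=h_{\hat u}$.
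\item Let $z_i(x)=x$ if $x^\top g_i>0$, and $z_i(x)=-x$ otherwise. Write $\hat u_i=v_i-w_i$ with $v_i,w_i$ in the cone $\mathcal K_i=\{v:v^\top z_i(x_j)\ge0\text{ for all }j\}$, and set
\[
Q_k(x)=\sum_i\big(\sigma(x^\top v_i)-\sigma(x^\top w_i)\big).
\]
\end{enumerate}
The output is a policy $\pi_K$ that is greedy for $Q_K$. By the choice of the cones, $Q_k=\hat h_k$ at the sample points.

The original description asks in addition that one of $v_i,w_i$ be zero, which is possible only if $\hat u_i$ or $-\hat u_i$ lies in $\mathcal K_i$. Our proof covers every decomposition, including that one whenever it exists. Some decomposition exists almost surely: since $g_i^\top z_i(x_j)>0$ for all $x_j\ne0$, one can take $w_i=tg_i$ with $t$ large.

Throughout, we condition on the gates of all iterations, and $\E$ denotes expectation over the samples.

\section{Error Characterization}

We measure the errors of iteration $k$ through the linear model $\hat h_k$.

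\begin{definition}[Approximation Error]
$a_k=\min_{h\in\mathcal H_k}\|h-TQ_{k-1}\|_{2,\nu}$.
\end{definition}

\begin{definition}[Optimization Error]
$\zeta_k=F_k(\hat u)-F_k(u_k^*)$.
\end{definition}

These two, together with the sampling, determine how well the linear model fits its target.

\begin{definition}[Regression Error]
$b_k=\|\hat h_k-TQ_{k-1}\|_{2,\nu}$.
\end{definition}

Away from the sample, step 4 may change the function.

\begin{definition}[Conversion Error]
$c_k=\|Q_k-\hat h_k\|_{1,\nu}$.
\end{definition}

The Bellman error $\epsilon_k=TQ_{k-1}-Q_k$ therefore satisfies
\begin{equation}\label{eq:split}
\|\epsilon_k\|_{1,\nu}\le b_k+c_k.
\end{equation}

\section{Assumptions}

We use the four assumptions of \citet{gaur}.

\begin{assump}\label{as:cone}
Given a finite data set, let $Q_{\theta^*}$ minimize its squared loss over $\theta\in\Theta$. Let $Q_{\theta^*_{|\tilde D|}}$ be the network that step 4 builds from an exact minimizer of the convex problem in step 3 for these data. Then, for the gates of each iteration, $\|Q_{\theta^*}-Q_{\theta^*_{|\tilde D|}}\|_{1,\rho}\le\eD$ for every distribution $\rho$ on $\X$.
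\end{assump}

This is the definition of $\theta^*_{|\tilde D|}$ in the proof of their Lemma 4. We need the assumption only for labels in $[0,V]$. Appendix \ref{app:comp} deals with two other ways of reading it.

\begin{assump}\label{as:bias}
For every $f:\X\to[0,V]$ and every distribution $\rho$ on $\X$, some $\theta\in\Theta$ satisfies $\|Q_\theta-f\|_{2,\rho}^2\le\eb$.
\end{assump}

\begin{assump}\label{as:gen}
Independent samples of the reward and next state can be drawn at any state action pair.
\end{assump}

\begin{assump}\label{as:conc}
Start from the distribution $\mu$ on $\X$ and follow any sequence of policies for $t\ge1$ steps. The resulting distribution on $\X$ has density at most $\ph<\infty$ with respect to $\nu$.
\end{assump}

Since densities integrate to one, $\ph\ge1$.

\section{Supporting Lemmas}

There is one lemma for each error. Each holds for every $k\in\{1,\dots,K\}$.

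\begin{lemma}\label{lem:app}
Under Assumptions \ref{as:cone} and \ref{as:bias}, $a_k\le\sqrt{\eb}+\eD$.
\end{lemma}

\noindent\textit{Proof Sketch:} Apply the two assumptions to a large noiseless sample. See Appendix \ref{pf:app}.

\begin{lemma}\label{lem:opt}
Let $L_k>0$ be a Lipschitz constant of $F_k$ on the Euclidean ball of radius $V$, for example $4pVn_k$. If $\alpha_k=\|u_k^*\|_2/(L_k\sqrt{T_k+1})$, then $\zeta_k\le L_k\|u_k^*\|_2/\sqrt{T_k+1}$.
\end{lemma}

\noindent\textit{Proof Sketch:} The step size is small enough for the usual telescoping argument for smooth functions. See Appendix \ref{pf:opt}.

\begin{lemma}\label{lem:reg}
If $\zeta_k\le\zeta$ for a constant $\zeta$, then $\E b_k\le\E a_k+4pV/\sqrt{n_k}+\sqrt{\zeta/n_k}$.
\end{lemma}

\noindent\textit{Proof Sketch:} The sampling error in $b_k^2-a_k^2$ is at most $b_k+a_k$ times a multiple of the norm of one matrix, and the factor $b_k+a_k$ cancels. See Appendix \ref{pf:reg}.

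\begin{lemma}\label{lem:conv}
For any choice of cone decompositions, $\E c_k\le4pV/\sqrt{n_k}$.
\end{lemma}

\noindent\textit{Proof Sketch:} A halfspace that misses the sample contains few points of a second sample. See Appendix \ref{pf:conv}.

\section{Main Result}

The following is Theorem 1 of \citet{gaur}, with admissible values supplied for its constants.

\begin{thm}\label{thm}
Let Assumptions \ref{as:cone}--\ref{as:conc} hold, let $\epsilon\in(0,1)$, and let $L_k$ be as in Lemma \ref{lem:opt}. Let $C_k,C_k',l_k,\eta,\beta_k$ be any positive constants with
\begin{equation}\label{eq:const}
C_k\eta\beta_k\ge3pV+C_k'/l_k,
\end{equation}
for instance $C_k'=l_k=1$ and $C_k\eta\beta_k=3pV+1$. Suppose that, for all $k\in\{1,\dots,K\}$,
\begin{align}
K&\ge\frac1{\log(1/\gamma)}\log\left(\frac{6\ph R_{\max}}{\epsilon(1-\gamma)^2}\right)-1,\label{eq:K}\\
n_k&\ge288\,(C_k\eta\beta_k\ph\gamma)^2(1-\gamma)^{-4}\epsilon^{-2},\label{eq:n}\\
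T_k&\ge\left(\frac{C_k'\epsilon(1-\gamma)^2}{6l_k\ph\gamma}\right)^{-2}L_k^2\|u_k^*\|_2^2-1,\qquad
\alpha_k=\frac{\|u_k^*\|_2}{L_k\sqrt{T_k+1}}.\label{eq:T}
\end{align}
Then
\[
\E\,\mu(Q^*-Q^{\pi_K})\le\epsilon+\frac{2\ph\gamma}{(1-\gamma)^2}\big(\sqrt{\eb}+\eD\big).
\]
In particular, $\sum_kn_k=\tilde{\mathcal O}\big(\epsilon^{-2}(1-\gamma)^{-4}\big)$ samples suffice.
\end{thm}

As in the original statement, $\tilde{\mathcal O}$ suppresses $K$, $\ph$ and $C_k\eta\beta_k$. These are not free of $\gamma$: the number $K$ contains $1/\log(1/\gamma)$, and our value of $C_k\eta\beta_k$ is linear in $V$. In the original, the scale of the values enters through $\eta$, a Lipschitz constant of the loss, and $\beta_k$, a bound on the weights. The original side condition $\epsilon<C_k'$ is not needed.

Assumptions \ref{as:cone} and \ref{as:bias} are strong, but they enter only through Lemma \ref{lem:app}. Without them, the theorem holds with $\max_k\E a_k$ in place of $\sqrt{\eb}+\eD$. The proof, given in Appendix \ref{app:thm}, has two stages.

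\medskip\noindent{\bf From Bellman Errors to the Policy:} The operator $T$ is a contraction for the largest $L^1$ norm over the distributions reachable from $\mu$. The classical supremum norm argument then gives
\begin{equation}\label{eq:prop}
\mu(Q^*-Q^{\pi_K})\le\frac{2R_{\max}\gamma^{K+1}}{(1-\gamma)^2}+\frac{2\ph\gamma}{1-\gamma}\sum_{k=1}^K\gamma^{K-k}\|\epsilon_k\|_{1,\nu}.
\end{equation}

\noindent{\bf Bounding the Bellman Errors:} With $\tau=\epsilon(1-\gamma)^2/(6\ph\gamma)$, the four lemmas give
\begin{equation}\label{eq:bell}
\E\|\epsilon_k\|_{1,\nu}\le\sqrt{\eb}+\eD+2\tau.
\end{equation}
Because $F_k$ is a sum and not an average, the optimization error is divided by $n_k$ in Lemma \ref{lem:reg}. This is why no bound on the distance from $\hat u$ to $u_k^*$ is required.

\section{Conclusion and Future Work}

The guarantee of \citet{gaur} follows from a variance computation, a count of halfspaces and two standard recursions. The price of the elementary argument is a sample size quadratic in $p$, whereas localization gives a linear dependence for the regression step \citep{lecue}. It would be interesting to recover that dependence by equally simple means. Another problem is to bound $a_k$ directly for natural classes of decision processes, which would remove Assumptions \ref{as:cone} and \ref{as:bias}.

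\begin{thebibliography}{99}
\bibitem[Beck and Teboulle(2009)]{beck} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2:183--202, 2009.
\bibitem[Blumer et~al.(1989)]{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36:929--965, 1989.
\bibitem[Chen and Jiang(2019)]{chen} J.~Chen and N.~Jiang. Information-theoretic considerations in batch reinforcement learning. \emph{ICML}, 2019.
\bibitem[Fan et~al.(2020)]{fan} J.~Fan, Z.~Wang, Y.~Xie and Z.~Yang. A theoretical analysis of deep Q-learning. \emph{L4DC}, 2020.
\bibitem[Fiat et~al.(2019)]{fiat} J.~Fiat, E.~Malach and S.~Shalev-Shwartz. Decoupling gating from linearity. arXiv:1906.05032, 2019.
\bibitem[Gaur et~al.(2022)]{gaur} M.~Gaur, M.~Agarwal and V.~Aggarwal. On the global convergence of fitted Q-iteration with two-layer neural network parametrization. arXiv:2211.07675, 2022.
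\bibitem[Hau{\ss}mann et~al.(2026)]{haussmann} M.~Hau{\ss}mann, M.~M.~\c{C}elikok and M.~Kandemir. Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791, 2026.
\bibitem[Koltchinskii(2006)]{kolt} V.~Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. \emph{Ann. Statist.}, 34:2593--2656, 2006.
\bibitem[Lecu\'e(2013)]{lecue} G.~Lecu\'e. Empirical risk minimization is optimal for the convex aggregation problem. \emph{Bernoulli}, 19:2153--2166, 2013.
\bibitem[Mishkin et~al.(2022)]{mishkin} A.~Mishkin, A.~Sahiner and M.~Pilanci. Fast convex optimization for two-layer ReLU networks: equivalent model classes and cone decompositions. \emph{ICML}, 2022.
\bibitem[Munos(2007)]{munos07} R.~Munos. Performance bounds in $L_p$-norm for approximate value iteration. \emph{SIAM J. Control Optim.}, 46:541--561, 2007.
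\bibitem[Munos and Szepesv\'ari(2008)]{munos08} R.~Munos and C.~Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{JMLR}, 9:815--857, 2008.
\bibitem[Nguyen-Tang et~al.(2021)]{nguyen} T.~Nguyen-Tang, S.~Gupta, H.~Tran-The and S.~Venkatesh. Sample complexity of offline reinforcement learning with deep ReLU networks. arXiv:2103.06671, 2021.
\bibitem[Pilanci and Ergen(2020)]{pilanci} M.~Pilanci and T.~Ergen. Neural networks are convex regularizers: exact polynomial-time convex optimization formulations for two-layer networks. \emph{ICML}, 2020.
\bibitem[Sauer(1972)]{sauer} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 13:145--147, 1972.
\bibitem[Singh and Yee(1994)]{singh} S.~Singh and R.~Yee. An upper bound on the loss from approximate optimal-value functions. \emph{Machine Learning}, 16:227--233, 1994.
\bibitem[Steinke and Zakynthinou(2020)]{steinke} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020.
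\bibitem[Vapnik and Chervonenkis(1971)]{vc} V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16:264--280, 1971.
\bibitem[Va\v{s}kevi\v{c}ius and Zhivotovskiy(2020)]{vaskevicius} T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. arXiv:2009.09304, 2020.
\bibitem[Zheng(2026)]{zheng} Z.~Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
\end{thebibliography}

\appendix

\section{Comparison with the Original Form of Assumption \ref{as:cone}}\label{app:comp}

This appendix is not used in the proof of Theorem \ref{thm}. It shows that nothing is lost by our reading of Assumption \ref{as:cone}.

\paragraph{The second network.} \citet{gaur} also describe $\theta^*_{|\tilde D|}$ as the best network of width $|\tilde D|$, and treat the two descriptions as equivalent. If that description alone is used, the theorem is false. Take one state and two actions, embedded as $(1,0)$ and $(0,1)$, with rewards $1$ and $1/2$. Let $\gamma=1/4$, let $\mu=\nu$ be uniform, and let $m=|\tilde D|=2$. Then $\eb=0$, and $\eD$ would be $0$. With probability $1/16$, both gates of the last iteration have signs $(-,+)$. All labels are at least $1/2-\gamma V>0$. So, for these gates, once both actions are sampled, $Q_K(1,0)=0<Q_K(0,1)$. The policy then loses $1/6$, however small $\epsilon$ is.

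\paragraph{The data sets.} The original assumption is stated for general data. The original proof applies it only to data produced by step 1, of arbitrarily large size $N$, and applies Assumption \ref{as:bias} to $f=TQ_{k-1}$. These instances also imply Lemma \ref{lem:app}, and hence Theorem \ref{thm}.

To see this, fix a network $f_0$ with $\|f_0-f\|_{2,\nu}\le\sqrt{\eb}$. Let $\|\cdot\|_N$ be the empirical $L^2$ norm, and put $\xi_j=y_j-f(x_j)$. By Lemma \ref{lem:sauer}, the $m$ neurons have at most $(N+1)^{dm}$ joint activation patterns. Hence the vector of values of $Q_{\theta^*}-f_0$ lies in one of that many subspaces of dimension at most $dm+1$, determined by the $x_j$. Choose an orthonormal basis in each. Given the $x_j$, Hoeffding's inequality gives $\Pr(|\xi^\top e|>N^{1/4})\le2\exp(-2\sqrt N/V^2)$ for each basis vector $e$. Almost surely, none of these events occurs for large $N$. The optimality of $\theta^*$ then gives
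\[
\|Q_{\theta^*}-f\|_N^2-\|f_0-f\|_N^2\le\frac2N\sum_j\xi_j(Q_{\theta^*}-f_0)(x_j)\le\frac{2\sqrt{dm+1}}{N^{1/4}}\big(\|Q_{\theta^*}-f\|_N+\|f_0-f\|_N\big).
\]
Thus $\limsup_N\|Q_{\theta^*}-f\|_N\le\sqrt{\eb}$, and one concludes as in the first paragraph of Appendix \ref{pf:app}.

\section{Supplementary Lemmas}\label{app:sup}

\begin{lemma}[\citealp{sauer}, for homogeneous halfspaces]\label{lem:sauer}
For any $z_1,\dots,z_N\in\R^d$, there are at most $(N+1)^d$ sets of the form $\{j:v^\top z_j<0\}$ with $v\in\R^d$.
\end{lemma}

\begin{lemma}\label{lem:range}
For each $k$ there is $\lambda\in[0,1)$, determined by the earlier iterations, such that the labels of iteration $k$ and the values of $TQ_{k-1}$ lie in $[-\lambda V,(1-\lambda)V]$.
\end{lemma}

\begin{proof}
For $k=1$ take $\lambda=0$. Since $\sigma$ is nondecreasing and $1$-Lipschitz, at every iteration
\begin{equation}\label{eq:slope}
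\sigma(x^\top v_i)-\sigma(x^\top w_i)=t_i(x)\,x^\top\hat u_i\quad\text{with }t_i(x)\in[0,1].
\end{equation}
So each value of $Q_{k-1}$ is the inner product of one fixed $\hat u\in U$ with a vector in $[0,1]^p$. If the negative coordinates of $\hat u$ sum to $-sV$, these values lie in $[-sV,(1-s)V]$. Rewards lie in $[0,(1-\gamma)V]$, so $\lambda=\gamma s$ works.
\end{proof}

\section{Proof of Theorem \ref{thm}}\label{app:thm}

Define the seminorm
\[
\|f\|_*=\sup_{t\ge1}\ \sup_{\pi^1,\dots,\pi^t}\ \mu\big(P^{\pi^1}\cdots P^{\pi^t}|f|\big).
\]
Then $\|P^\pi f\|_*\le\|f\|_*$ for every policy $\pi$, and $\|f\|_*\le\ph\|f\|_{1,\nu}$ by Assumption \ref{as:conc}. If $\pi$ is greedy for $|Q-Q^*|$, then $|TQ-Q^*|\le\gamma P^\pi|Q-Q^*|$. Therefore
\begin{equation}\label{eq:rec}
\|Q_k-Q^*\|_*\le\gamma\|Q_{k-1}-Q^*\|_*+\ph\|\epsilon_k\|_{1,\nu},\qquad\|Q_0-Q^*\|_*\le V.
\end{equation}
Now let $\pi=\pi_K$. Since $P^{\pi^*}Q_K\le P^\pi Q_K$,
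\begin{align*}
Q^*-Q^\pi&=\gamma(P^{\pi^*}-P^\pi)Q^*+\gamma P^\pi(Q^*-Q^\pi)\\
&\le\gamma(P^{\pi^*}+P^\pi)|Q_K-Q^*|+\gamma P^\pi(Q^*-Q^\pi).
\end{align*}
Iterating this inequality and integrating against $\mu$ gives $\mu(Q^*-Q^\pi)\le\frac{2\gamma}{1-\gamma}\|Q_K-Q^*\|_*$. With \eqref{eq:rec}, this proves \eqref{eq:prop}.

Recall that $\tau=\epsilon(1-\gamma)^2/(6\ph\gamma)$. By Lemma \ref{lem:opt} and \eqref{eq:T}, $\zeta_k\le\zeta:=\tau C_k'/l_k$. Moreover $\sqrt{\zeta/n_k}\le\tau+C_k'/(l_kn_k)$. Hence \eqref{eq:split} and Lemmas \ref{lem:app}, \ref{lem:reg} and \ref{lem:conv} give
\[
\E\|\epsilon_k\|_{1,\nu}\le\sqrt{\eb}+\eD+\tau+\frac{8pV+C_k'/l_k}{\sqrt{n_k}}.
\]
Condition \eqref{eq:n} reads $\sqrt{n_k}\ge\sqrt8\,C_k\eta\beta_k/\tau$, so by \eqref{eq:const} the last term is at most $\tau$. This proves \eqref{eq:bell}.

By \eqref{eq:K} and $\ph\ge1$, the first term of \eqref{eq:prop} is at most $\epsilon/3$. By \eqref{eq:bell}, the expectation of the second is at most
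\[
\frac{2\ph\gamma}{(1-\gamma)^2}\big(\sqrt{\eb}+\eD+2\tau\big)=\frac{2\ph\gamma}{(1-\gamma)^2}\big(\sqrt{\eb}+\eD\big)+\frac{2\epsilon}3 .
\]
Adding the two bounds completes the proof. \qed

\section{Proof of Supporting Lemmas}\label{app:lem}

Fix $k$, condition on the earlier iterations, and write $n=n_k$. The pairs $(x_j,y_j)$ are then independent copies of a pair $(x,y)$ with $x\sim\nu$ and $\E[y\,|\,x]=TQ_{k-1}(x)$. By Lemma \ref{lem:range}, $|y|\le V$.

\subsection{Proof of Lemma \ref{lem:app}}\label{pf:app}

Let $a(f)=\min_{h\in\mathcal H_k}\|h-f\|_{2,\nu}$, and first take $f:\X\to[0,V]$. Label $N$ independent points from $\nu$ by their values under $f$, and let $\rho_N$ be their empirical distribution. Assumption \ref{as:bias} gives $\|Q_{\theta^*}-f\|_{2,\rho_N}\le\sqrt{\eb}$ for these data. On the $N$ points, $Q_{\theta^*_{|\tilde D|}}$ agrees with a member of $\mathcal H_k$. So Assumption \ref{as:cone} gives
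\[
\min_{u\in U}\|h_u-f\|_{2,\rho_N}\le\sqrt{\eb}+\eD.
\]
The square of this norm is a quadratic polynomial in $u$. By the law of large numbers its coefficients converge, so it tends to $\|h_u-f\|_{2,\nu}^2$ uniformly on $U$. Hence $a(f)\le\sqrt{\eb}+\eD$.

The target $TQ_{k-1}$ may be negative in places. By Lemma \ref{lem:range}, splitting it into positive and negative parts writes it as $(1-\lambda)f_1+\lambda(-f_2)$ with $f_1,f_2:\X\to[0,V]$. Since $\mathcal H_k$ is convex and symmetric, $a(\cdot)$ is convex and even. The same bound therefore holds for $a(TQ_{k-1})=a_k$. \qed

\subsection{Proof of Lemma \ref{lem:opt}}\label{pf:opt}

This is the standard argument \citep{beck}. If $u_k^*=0$, then $\hat u=0$ and $\zeta_k=0$, so assume otherwise. Let $\Lambda$ be the largest eigenvalue of the Hessian of the quadratic $F_k$. For a corresponding eigenvector $u$ of length $V$, we have $2\Lambda V=\|\nabla F_k(u)-\nabla F_k(-u)\|_2\le2L_k$. Since $\alpha_k\le V/L_k$, it follows that $\alpha_k\Lambda\le1$. For a step $u\mapsto u^+$ and any $u'\in U$, we therefore have
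\[
F_k(u^+)-F_k(u')\le\nabla F_k(u)^\top(u^+-u')+\frac{\|u^+-u\|_2^2}{2\alpha_k}\le\frac{\|u-u'\|_2^2-\|u^+-u'\|_2^2}{2\alpha_k}.
\]
The first inequality uses convexity and $\alpha_k\Lambda\le1$. The second uses the projection inequality $(u-\alpha_k\nabla F_k(u)-u^+)^\top(u'-u^+)\le0$. Taking $u'=u$ shows that $F_k$ never increases. Taking $u'=u_k^*$ and summing over the steps gives $(T_k+1)\zeta_k\le\|u_k^*\|_2^2/(2\alpha_k)$, which implies the claim. \qed

\subsection{Proof of Lemma \ref{lem:reg}}\label{pf:reg}

Let $\bar\nu$ be the law of $(x,y)$ and $\bar\nu_n$ the empirical law of the sample. Let the vector $e(x)$ list an orthonormal basis, in $L^2(\nu)$, of the span of the coordinates of $\psi$. It has at most $p$ entries. Almost surely, the expansion of $\psi$ in this basis holds at every sample point. Put
\[
z(x,y)=(V\psi(x),\,y)\in[-V,V]^{p+1},\qquad M=(\bar\nu-\bar\nu_n)\big(e\,z^\top\big),\qquad W=\sqrt8\,\|M\|_F,
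\]
where $\|\cdot\|_F$ is the Frobenius norm. Each entry of $M$ has mean zero and variance at most $V^2/n$. Thus
\[
\E W\le V\sqrt{8p(p+1)/n}\le4pV/\sqrt n.
\]

Let $h^\circ=h_{u^\circ}$ attain the minimum $a_k$, and consider
\[
\ell(x,y)=(\hat h_k-y)^2-(h^\circ-y)^2=(\hat h_k-h^\circ)(\hat h_k+h^\circ-2y).
\]
The first factor is $\omega^\top e$, where $\|\omega\|_2=\|\hat h_k-h^\circ\|_{2,\nu}\le b_k+a_k$. The second is $z^\top\omega'$, where $\omega'=((\hat u+u^\circ)/V,\,-2)$ has length at most $\sqrt8$. Since $\E[y\,|\,x]=TQ_{k-1}(x)$, we have $\bar\nu(\ell)=b_k^2-a_k^2$. Also $\bar\nu_n(\ell)=(F_k(\hat u)-F_k(u^\circ))/n\le\zeta/n$. Hence
\[
b_k^2-a_k^2=\omega^\top M\omega'+\bar\nu_n(\ell)\le W(b_k+a_k)+\zeta/n .
\]
That is, $(b_k-a_k-W)(b_k+a_k)\le\zeta/n$. The first factor is no larger than the second, so $b_k-a_k-W\le\sqrt{\zeta/n}$. Taking expectations proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:conv}}\label{pf:conv}

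Let $B_i(v)=\{x:v^\top z_i(x)<0\}$, so that $v\in\mathcal K_i$ exactly when $B_i(v)$ contains no sample point. Outside $B_i(v)$ we have $\sigma(x^\top v)=\mathbf 1(x^\top g_i>0)\,x^\top v$. The $i$th terms of $Q_k$ and $\hat h_k$ therefore agree outside $B_i(v_i)\cup B_i(w_i)$. By \eqref{eq:slope}, they differ everywhere by at most $|x^\top\hat u_i|\le V$. Thus
\begin{equation}\label{eq:conv}
c_k\le2V\sum_i\sup_{v\in\mathcal K_i}\nu(B_i(v)).
\end{equation}

Fix $i$, draw an independent second sample $x_1',\dots,x_n'$ from $\nu$, and let
\[
J=\max_{v\in\mathcal K_i}\#\{j:x_j'\in B_i(v)\}.
\]
Averaging over the second sample shows that the $i$th supremum in \eqref{eq:conv} has expectation at most $\E J/n$. Now swap each $x_j$ with $x_j'$ independently with probability $1/2$, which does not change the joint law. Given the $2n$ points, the sets $B_i(v)$ pick out at most $(2n+1)^d$ subsets of their indices, by Lemma \ref{lem:sauer}. A subset of size $s$ ends up entirely in the second sample with probability at most $2^{-s}$. As $2^J$ is at most the sum of $2^s$ over the subsets that do so, $\E\,2^J\le(2n+1)^d$. By Jensen's inequality,
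\[
\E J\le d\log_2(2n+1)\le2d\sqrt n .
\]
Substituting in \eqref{eq:conv} gives $\E c_k\le2V|\tilde D|\cdot2d/\sqrt n=4pV/\sqrt n$. \qed

\end{document}
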